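# The Rademacher Complexity of Straight Line Programs with Unrestricted Trigonometric Instructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacity bounds for straight line program genetic programming rest on the theory of Pfaffian functions, which admits the sine only on bounded intervals. We treat the unrestricted sine, with constants of arbitrary size, assuming only that the computed function is $V$-Lipschitz. For programs with $L$ non-scalar instructions and one uniformly distributed input, we determine the Rademacher complexity on $m$ examples, up to absolute constants, for all large $V$. It equals $\min\{1,\sqrt{h/m}\}$, where $h=L^2\log V$ for arithmetic and trigonometric instructions, $h=2^L\log V$ when the sign is added, and $h=V$ when the arctangent is available. With square roots, exponentials and logarithms, but no arctangent, $h$ remains $O_L(\log V)$ for every input distribution. The upper bounds extend to several inputs and allow Pfaffian operators wherever they do not feed a trigonometric instruction.

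Keywords: genetic programming, straight line program, Rademacher complexity, symbolic regression

## 1. Introduction

Symbolic regression looks for a formula that explains a noisy sample. Genetic Programming (GP) performs this search by evolving programs, and it needs a penalty that reflects how much noise a program can fit. Montaña et al. (2016) represent formulas by straight line programs (SLPs). Following Karpinski and Macintyre (1997), they derive a penalty from a bound on the Vapnik–Chervonenkis (VC) dimension of programs with Pfaffian operators.

The sine is Pfaffian only on bounded intervals. Their experiments use it without restriction, and then even $\sin(wx)$ has infinite VC dimension. Their paper ends by proposing two other tools. One is Tikhonov regularization, which penalizes the derivative of the computed function (Ni and Rockett (2015)). The other is Rademacher complexity. Here we measure the effect of a derivative bound by means of Rademacher complexity.

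Let a program have $L$ non-scalar instructions and compute a $V$-Lipschitz function on $[0,1]$. Theorems 1 and 2 show that, for large $V$, the following quantity $h$ takes the place of the VC dimension.

| Non-scalar operators | Order of $h$ |
|---|---|
| $F_1=\{*,/,\sin,\cos\}$ | $L^2\log V$ |
| $F_2=F_1\cup\{\mathrm{sign}\}$ | $2^L\log V$ |
| $F_3=F_2\cup\{\mathrm{sqrt},\exp,\log\}$ | between $2^L\log V$ and $C(L)\log V$ |
| $F_4=F_3\cup\{\arctan\}$ | $V$ |

The first row says that each real constant carries about $\log V$ bits, however large it is. The last says that a length limit can be entirely ineffective, since the class of all bounded $V$-Lipschitz functions also has $h$ of order $V$.

Earlier capacity bounds restrict the inside of the program. Those based on Pfaffian or o-minimal geometry, including Kratsios et al. (2026), exclude unbounded oscillation. The bounds for symbolic regression of Nomura et al. (2026) and Kocabay et al. (2026) depend on the constants or on the Lipschitz constants of individual operators. The law of robustness of Bubeck and Sellke (2021) assumes bounded weights. In our setting, intermediate values may oscillate arbitrarily fast and cancel later.

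Fixed formulas with an inverse trigonometric function can approximate every continuous function (Laczkovich and Ruzsa (2000); Yarotsky (2021)). Yarotsky (2023) excluded this behaviour for certain sine networks with two hidden layers and conjectured the same at every depth. Two of our lower bounds adapt the staircase constructions of this literature.

For the upper bounds, we order the oscillations of a program by speed and prove that their derivatives cannot cancel. The ordering is in the spirit of the complex transseries of van der Hoeven (2001). The use of truncated series follows van den Dries et al. (1997), and Section 6.2 is a variant of the structure theorem of Risch (1979).

Sections 2 and 3 present the statistical setting and the programs. Section 4 lists the known results that we use. Sections 5 and 6 describe a program near a typical input. Section 7 proves the upper bounds, Section 8 proves the lower bounds, and Section 9 concludes.

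## 2. Regression and Rademacher Complexity

Let $\mathcal H$ be a class of functions $[0,1]^n\to[-1,1]$. For independent inputs $X_i$ with law $\mu$ and independent uniform signs $\sigma_i$, put
$$R_m(\mathcal H)=\mathbb E\sup_{f\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_if(X_i).$$
For labels in $[-1,1]$, with probability at least $1-\delta$, the true and empirical square errors of every $f\in\mathcal H$ satisfy
$$\varepsilon(f)\le\varepsilon_m(f)+8R_m(\mathcal H)+4\sqrt{\log(1/\delta)/(2m)}.\tag{1}$$

We need two standard estimates, in which $c>0$ denotes an absolute constant. A *bracket* is the set of functions lying between two given ones. Let $N_{[\,]}(\epsilon)$ be the least number of brackets of $L^2(\mu)$-width at most $\epsilon$ that cover $\mathcal H$.

**(R1)** $R_m(\mathcal H)\le c\,m^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$ (van der Vaart and Wellner (1996), Theorem 2.14.2).

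**(R2)** If $\mathcal H$ contains $e^h\ge2$ functions at mutual $L^2(\mu)$-distance at least $1/3$, then $R_m(\mathcal H)\ge c\min\{1,\sqrt{h/m}\}$.

To obtain (R2), keep at most $e^{cm}$ of the functions. By Hoeffding's inequality, their empirical distances all exceed $1/4$ with probability at least $1/2$. Then apply Sudakov minoration for Bernoulli processes (Talagrand (2021), Section 6.4). Small $m$ are covered because $R_m$ is non-increasing.

## 3. Straight Line Programs

Operators are protected: $y/0=1$, the square root and logarithm act on $|y|$, and $\log0=0$. The sign is $1$ on positive numbers and $0$ elsewhere.

We also fix a finite set $P$ of further operators such that
$$\mathcal R=(\mathbb R,+,\cdot,<,\exp,\sin|_{[0,2\pi]},P)$$
is o-minimal. Pfaffian functions on products of open intervals qualify (Speissegger (1999)).

**Definition 1.** An *architecture* of length $L$ is a sequence of instructions $u_1,\dots,u_L$. Each applies an operator to affine forms in the inputs and the preceding $u_j$. The output is one more affine form, clipped to $[-1,1]$. The architecture specifies which variables occur in each form. Their coefficients and the constant terms make up a vector $w\in\mathbb R^W$, and the function computed is denoted by $f_w$.

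Let $SLP_L(F)$ consist of all functions computed by architectures of length $L$ over $F$. Affine operations are free, so $L$ is the non-scalar length. For $F\subseteq F_4$ we have $W\le(L+1)^2+n(2L+1)$.

**Definition 2.** An instruction is *inner* if some sine or cosine instruction depends on it, directly or indirectly. An architecture is *elementary* if its inner operators lie in $F_3$, and *rational* if they lie in $F_2$. We write $T$ for the number of trigonometric instructions and $S$ for the number of inner sign instructions.

Instructions that are not inner may use any operator in $P$.

## 4. Tame Functions, Differential Fields and Series

Call a set, function or formula *tame* if it is definable in $\mathcal R$. We use the following facts (van den Dries (1998); Yomdin and Comte (2004); Aschenbrenner et al. (2016)).

**(O1)** A tame function is smooth of any fixed order outside a nowhere dense tame set. Boundaries of tame sets are nowhere dense.

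**(O2)** In a tame family of nowhere dense subsets of $[0,1]^a$, each member meets $O(R^{a-1})$ closed grid cells of side $1/R$.

**(O3)** Any $q$ instances of finitely many fixed tame formulas have $O(q^d)$ truth tables as their free variable ranges over $\mathbb R^d$.

The next statement is Theorem 3 of Ax (1971).

**(Ax)** Consider a field of characteristic zero with derivations $\partial_j$ and common constants $\mathcal C$. Suppose that $\partial_jz_l=z_l\partial_jv_l$ with $z_l\ne0$, and that $v_1,\dots,v_\rho$ are $\mathbb Q$-independent modulo $\mathcal C$. Then
$$\operatorname{trdeg}_{\mathcal C}\mathcal C(v,z)\ge\rho+\operatorname{rank}(\partial_jv_l).$$

We also use the fact that a differential subfield is linearly disjoint from the ambient constants over its own constants.

A Hahn field $\Bbbk((\mathfrak G))$ consists of series $\sum c_{\mathfrak n}\mathfrak n$ with reverse well-ordered support in an ordered group $\mathfrak G$ of monomials. A subset is *truncation closed* if it contains every initial segment of each of its series.

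**(H1)** The surreal numbers, written as Hahn series over $\mathbb R$, form an elementary extension of the real field with restricted analytic functions. These functions are evaluated by Taylor series (van den Dries and Ehrlich (2001)). Every model of the theory of $\mathbb R_{\rm an,exp}$ embeds in the surreals, respecting these functions, with truncation closed image. This result is due to Fornasiero; see Ehrlich and Kaplan (2021).

**(H2)** In characteristic zero, a truncation closed set containing $\Bbbk$ generates a truncation closed field. The property survives relative algebraic closure. It also survives closure under the series $\exp\epsilon$, $\log(1+\epsilon)$, $\sin\epsilon$ and $\cos\epsilon$ at infinitesimal $\epsilon$ (van den Dries (2014); see Camacho (2016), Propositions 4.1 and 4.2).

## 5. Charts for Oscillating Programs

In this section and the next, there is one input.

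### 5.1. Orders of magnitude

Give $\mathbb R$ all its relations and functions. Let $A$ be an elementary extension containing an infinite positive integer $\omega$. Let $M$ be an $|A|^+$-saturated elementary extension of $A$. Calculus and measure in $M$ are understood by transfer. Exponents of $\omega$ are always ordinary integers.

Write $y\preceq z$ if $|y|\le\omega^k|z|$ for some $k$, and $y\asymp z$ if also $z\preceq y$. Write $y\prec z$ if $z\preceq y$ fails. An element is *moderate* if $y\preceq1$, *negligible* if $y\prec1$, and *huge* if $y\succ1$. The moderate elements form a valuation ring $O$, and *residues* are taken modulo negligible elements.

Let $Z$ be the set of moderate integers of $M$, and put $Z_A=Z\cap A$. A *box* is a product of nondegenerate intervals with endpoints in some $\omega^{-k}Z$. The word "definable" refers to the full structure. Tame objects have parameters in $A\cup Z$ unless stated otherwise.

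A point $x\in[0,1]$ of $M$ is *typical* if it lies in no $A$-definable set of outer measure at most $\omega^{-2}$. A tuple $t$ is *generic* if every tame set containing it contains all points within some distance $\omega^{-k}$ of it.

For generic $t$, let $\mathcal K$ be the field of values at $t$ of tame functions. It is real closed and closed under $\exp$ and $\log$. It also contains the sine and cosine of its moderate elements. Tame identities at $t$ hold on a box around $t$, so partial differentiation defines commuting derivations $\partial_j$ of $\mathcal K$. If $\partial_jH=0$, then $H$ is given by a tame function not involving $t_j$, obtained by freezing $t_j$ in such a box.

**Lemma 1.** *Each $\partial_j$ preserves moderate elements and negligible elements. Hence it acts on the residue field of $\mathcal K$.*

*Proof.* If $|H(t)|\le\omega^k$, the same bound holds on a box where $\partial_jH$ has constant sign and is monotone in $t_j$. The mean value theorem gives $\partial_jH\preceq1$. If $H\ne0$ is negligible, apply this to $\sqrt{|H|}$ to get $\partial_jH\preceq\sqrt{|H|}$. ∎

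### 5.2. Charts

**Definition 3.** A *chart* at a typical point $x$ has coordinates $t=(t_0,\dots,t_r)$, divided into consecutive *levels*. The lowest level is $t_0=x$, with speed $s_0=1$. For $j$ in a higher level $J$, the coordinate $t_j$ is the fractional part of a *phase* $\theta_j=U_j(t_{<J})$, where $U_j$ is a tame function of the lower levels. Its *speed* is $s_j=\xi\theta_j$, where $\xi=\sum_is_i\partial_i$. We require
$$s_i\prec s_j\quad(i\text{ below }J),\qquad \nu\cdot s_J\asymp s_j\quad(0\ne\nu\in Z^J).\tag{2}$$

This definition is recursive: Lemma 3 shows that $t_{<J}$ is generic, so the derivatives make sense. Replacing $x$ by a variable $x'$ gives a curve $t(x')$ with velocity $(s_j)$.

**Lemma 2.** *Suppose that $t_{<J}$ is generic, and fix $k\ge1$ and a speed $s$ of level $J$. There are a box $Q\ni t_{<J}$ and a moderate $R$ with the following property. Whenever $t_{<J}(x')\in Q$, on the interval with centre $x'$ and radius $R/|s(x')|$:*

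1. *$t_{<J}$ moves by less than $\omega^{-k}$;*
2. *the fraction of time that $t_J$ spends in any box of the unit cube is within $\omega^{-k}$ of its volume.*

*The property follows from finitely many tame statements about the chart parameters and moderate integers, some universally quantified over integers bounded by a power of $\omega$.*

*Proof.* Put $\ell=\omega^{k+1}$. The minimum of $|\nu\cdot s_J/s|$ over integer vectors with $0<|\nu|\le\ell$ is attained, so it is not negligible. By Lemma 1, for some power $\alpha$ of $\omega$, the inequalities
$$|s_j/s|\le\alpha\quad(j\in J),\qquad|\nu\cdot s_J/s|\ge1/\alpha\quad(0<|\nu|\le\ell)$$
hold on a box where the chart functions are $C^2$. Put $R=\alpha\ell^{r+1}$.

For $j\in J$ and $i$ below $J$, the ratio $s_i/s_j$ is negligible. Since $\partial_is_i=0$, so is
$$\xi(1/s_j)=\sum_{i\text{ below }J}\partial_i(s_i/s_j).$$
The gradients of these functions are negligible too. For any $k'$, we can therefore shrink the box to some radius $\delta$ so that all these functions are bounded there by $\eta=\delta\omega^{-k'}$. Arrange that it lies inside the open unit cube and that its concentric half $Q$ contains $t_{<J}$. These inequalities and smoothness conditions are the required tame statements.

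Take $k'$ large. On the stated interval, as long as the curve stays in the box, each $1/s_j$ changes by a relative amount at most $\eta R\alpha$. Thus $t_{<J}$ moves by at most $2\eta R<\min\{\delta/2,\omega^{-k}\}$, and the curve does stay in the box. Each $\theta_j$ differs from its linear approximation by at most $2\eta R^2\alpha^2$.

For $0<|\nu|\le\ell$, the mean of $\exp(2\pi\mathrm i\,\nu\cdot t_J)$ consequently has modulus at most
$$\alpha/R+4\pi r\ell\eta R^2\alpha^2\le2\ell^{-r-1}.$$
The Erdős–Turán–Koksma inequality gives discrepancy $O(1/\ell)$, which is less than $\omega^{-k}$. ∎

**Lemma 3.** *The coordinates of a chart are generic. More precisely, let $\mathbf n$ be a tuple from $Z$ that includes the integer parameters of the chart. There is $k_1$ such that, for every $k$, the point $t$ avoids every union $X$ of grid cells of side $\omega^{-k}$ that is definable over $A\cup\mathbf n$ and has volume at most $\omega^{-k_1}$.*

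*Proof.* The second assertion implies the first: apply (O2) to the cells meeting the boundary of a tame set, together with their neighbours.

For any $Y\subseteq[0,1]$, consider the points of $Y$ that are centres of an interval of length at most $1$ in which $Y$ has outer density less than $\delta$. They have outer measure at most $4\delta$, because finite interval covers have subcovers of multiplicity two.

Take the union of these exceptional sets over all integer tuples bounded by a power of $\omega$ that bounds $\mathbf n$. Typicality then gives $k_0$, depending only on $\mathbf n$, such that:

(∗) Every set containing $x$ and definable over $A\cup\mathbf n$ has outer density at least $\omega^{-k_0}$ in every such interval centred at $x$.

This proves the lemma for the lowest level. Now add a level $J$. Call a cell of the lower levels *heavy* if the part of $X$ over it and its neighbours projects to volume greater than $\omega^{-k_0-1}$ in the $J$-coordinates. The heavy cells have total volume at most $\omega^{k_0+2}\operatorname{vol}X$. By induction, $t_{<J}$ avoids them if $k_1$ is large enough.

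Lemma 2 gives an interval around $x$ on which $t_{<J}$ moves by less than one cell and each $J$-cell is visited with frequency at most twice its volume. There, $\{x':t(x')\in X\}$ has density at most $2\omega^{-k_0-1}$. By (∗), this set does not contain $x$. ∎

## 6. The Structure of Elementary Programs

### 6.1. Series expansions

**Lemma 4.** *There are a field $\Bbbk_A\subseteq A\cap O$, a group $\mathfrak G_A\subseteq A^{>0}$, and an embedding $A\subseteq\Bbbk_A((\mathfrak G_A))$ with the following property.*

*Let $\Bbbk\subseteq O$ be a real closed field of finite transcendence degree over $\Bbbk_A$. Let $\mathfrak m_1,\dots,\mathfrak m_g>0$ be such that no nontrivial product of their rational powers is $\asymp$ to an element of $A$. Put $\mathfrak G=\mathfrak G_A\prod\mathfrak m_l^{\mathbb Q}$.*

*Let $\mathcal A$ be the smallest real closed subfield of $M$ containing $A,\Bbbk,\mathfrak G$ and closed under the four functions of (H2) at negligible arguments. Then $\mathcal A$ is a truncation closed subfield of $\Bbbk((\mathfrak G))$. This identification respects $\preceq$ and the four Taylor series, and is compatible with enlarging $\Bbbk$ and $\mathfrak G$.*

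*Proof.* Embed $A$ by (H1). The embedding extends to $M$ for restricted analytic functions, by o-minimality and because the surreals realize every cut over a set. Thus $M\subseteq\mathbb R((\Gamma))$ for a divisible group $\Gamma$.

Let $\Delta$ be the subgroup of monomials $\asymp1$. Choose a complement $\mathfrak G_A$ of $\Delta\cap A$ among the monomials of $A$, and extend it to a complement $\mathfrak G'$ of $\Delta$. Regrouping gives $\mathbb R((\Gamma))=\kappa((\mathfrak G'))$, where $\kappa=\mathbb R((\Delta))$.

A block of consecutive terms is a difference of truncations. Hence, with $\Bbbk_A=A\cap\kappa$, the field $A$ is truncation closed in $\Bbbk_A((\mathfrak G_A))$.

Choose a transcendence basis $y$ of $\Bbbk$ over $\Bbbk_A$. Let $\Sigma\subseteq\mathfrak G'$ be the monoid generated by the supports of $y$ and of the $\mathfrak m_l$ divided by their leading monomials. By Neumann's lemma, it is reverse well-ordered. The series supported in $\Sigma$ form a henselian local ring. This ring contains $\Bbbk_A(y)$, and therefore $\Bbbk$, because reduction is injective on $\Bbbk$ and simple roots lift uniquely.

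Each $\mathfrak n\in\mathfrak G$ is supported in its leading monomial times $\Sigma$. Thus every formal series of $\Bbbk((\mathfrak G))$ can be summed in $\kappa((\mathfrak G'))$. Summation is a field embedding that preserves infinite sums and fixes $A$. Its image is real closed and closed under the four series, so it contains $\mathcal A$. Compatibility is clear, and (H2) gives truncation closure. ∎

For $H\in\mathcal A$, write $H=H^\uparrow+H^0+H^\downarrow$. Here $H^\uparrow$ collects the huge terms, $H^0\in\Bbbk$, and $H^\downarrow$ is negligible. All three lie in $\mathcal A$.

### 6.2. Towers

Fix a chart and put $\varphi=(t_1,\dots,t_r)$. Let $(E,B)$ be either $(\mathcal K,A)$ or the corresponding pair of residue fields. We work in $E[\mathrm i]$ and put
$$\Phi=\{2\pi\mathrm i\,\nu\cdot\varphi:\nu\in\mathbb Q\cdot Z_A^r\}.$$

A *tower* starts with the algebraic closure $K_0$ of $B(x)$. Step $l$ supplies $v_l$ and $z_l\ne0$ with $\partial_jz_l=z_l\partial_jv_l$ for all $j$. It has one of three kinds:

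- (E) $v_l\in K_{l-1}$ is real, and $y_l=z_l$;
- (T) $v_l\in K_{l-1}+\Phi$ is purely imaginary, and $y_l=z_l$;
- (L) $v_l$ is real, $z_l\in K_{l-1}$, and $y_l=v_l$.

The field $K_l$ is the algebraic closure of $K_{l-1}(y_l)$, and $K$ is the last field. Let $\Lambda_l$ be the $\mathbb Q$-span of $v_1,\dots,v_l$. For $v\in\Lambda_l$ we have
$$v\in K_l+\Phi,\qquad\operatorname{Re}v\in K_l\cap\Lambda_l,\qquad\partial_jv\in K_{l-1}.$$
We write $e^v\in K_l$ for a corresponding product of rational powers of the $z$'s.

For nonempty $J\subseteq\{0,\dots,r\}$, let $\mathcal C_J$ be the common constants of the $\partial_j$, $j\in J$. Step $l$ is *$J$-essential* if $v_l\notin\Lambda_{l-1}+\mathcal C_J$.

**Lemma 5.**

(a) *The $t_j$, $j\in J$, and the $y_l$ at $J$-essential steps are algebraically independent over $\mathcal C_J$. Every other $y_l$ is algebraic over $\mathcal C_JK_{l-1}$.*

(b) *Let $0\notin J$ and $D=\sum_{j\in J}\lambda_j\partial_j$, where $\lambda_j\in\mathcal C_J$ and $\nu\cdot\lambda\ne0$ for $0\ne\nu\in Z_A^J$. If $f\in K$ and $Df\in\mathcal C_J$, then $f\in\mathcal C_J$.*

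*Proof.* (a) Suppose that $v_l-v\in\mathcal C_J$ with $v\in\Lambda_{l-1}$. In cases (E) and (T), $z_l/e^v\in\mathcal C_J$. In case (L), $v_l-\operatorname{Re}v\in\mathcal C_J$. This proves the second assertion.

Append steps with logarithms $x$ and $2\pi\mathrm it_j$, $1\le j\le r$, and let $\rho$ count the essential steps. Their logarithms have Jacobian rank $|J|$. By (Ax), their $v_l,z_l$ have transcendence degree at least $\rho+|J|$ over $\mathcal C_J$. They are algebraic over the field generated by the $\rho+|J|$ elements in the statement, which are therefore independent.

(b) Let $E_l$ be the algebraic closure of $\mathcal C_JK_l$. By (a), $t_J$ is algebraically independent over $E_l$. We prove inductively that $E_l\cap\ker D=\mathcal C_J$. This is clear for $l=0$.

Let $v=c+2\pi\mathrm i\,\nu\cdot\varphi\in\Lambda_l$, with $c\in K_l$, satisfy $Dv=0$. For $j\in J$, the element $\gamma_j=\partial_jv$ lies in $E_{l-1}\cap\ker D=\mathcal C_J$. Hence $v-\sum_J\gamma_jt_j\in\mathcal C_J$, and independence gives $\gamma_j=2\pi\mathrm i\nu_j$. Now $Dv=0$ forces $\nu_J=0$, so $v\in\mathcal C_J$.

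Thus the $\rho$ essential logarithms up to step $l$ are independent modulo $\ker D$. We may assume $\rho\ge1$. The field $E_l(t_J)$ has transcendence degree $\rho+|J|$ over $\mathcal C_J$. By (Ax) for $D$, its $D$-constants have transcendence degree at most $|J|-1$.

For fixed $j_0\in J$, the elements $\lambda_{j_0}t_j-\lambda_jt_{j_0}$, $j\ne j_0$, are already $|J|-1$ constants independent over $E_l$. So $E_l$ contains no new constant, which completes the induction.

Finally, if $Df\in\mathcal C_J$, then $D\partial_jf=0$ and $\partial_jf\in\mathcal C_J$ for $j\in J$. Hence $f-\sum_J(\partial_jf)t_j\in\mathcal C_J$. Independence gives $\partial_jf=0$. ∎

A tower is *reduced* if all its steps are essential for $J=\{0,\dots,r\}$. By Lemma 5(a), the constants of $K$ are then $B[\mathrm i]$.

From now on towers lie in $\mathcal K[\mathrm i]$, with $z_l=\exp v_l$. An *exact* tower has base $A$. A *residual* tower has base $\Bbbk_A$, moderate $v_l$, and $z_l\asymp1$. For a residual tower, "essential" and "reduced" refer to the tower of residues. If it is reduced, each $y_l$ has transcendental residue over the preceding field. Inductively $K\subseteq O[\mathrm i]$, and reduction is injective on $K$.

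**Lemma 6.**

(a) *Append an inessential step to a reduced exact or residual tower. In cases (E) and (T), $v_l-v\in A[\mathrm i]$ for some $v\in\Lambda_{l-1}$ with the same $\Phi$-part, and $y_l\in K_{l-1}A[\mathrm i]$. In case (L), $y_l\in K_{l-1}+A$.*

(b) *In a reduced residual tower, if $f\in K$ and $\partial_jf\prec1$, then $\partial_jf=0$.*

*Proof.* (a) In cases (E) and (T), some $v_l-v=c+2\pi\mathrm i\,\nu\cdot\varphi$, with $c\in K_{l-1}$, is constant in $E[\mathrm i]$. Lemma 5(a) gives $\nu=0$, so $c$ lies in the complexified base field. In case (L), $\exp(v_l-\operatorname{Re}v)\in K_{l-1}$ is likewise a positive element of the base field. Its logarithm lies in $A$.

(b) Put $J=\{j\}$ and induct on $l$, with $f\in K_l$. For $l=0$, the claim is trivial if $j\ne0$, and follows from Lemma 5(a) if $j=0$. If step $l$ is $J$-essential, that lemma forces $f\in K_{l-1}$.

Otherwise, $\partial_j(v_l-v)\prec1$ for some $v\in\Lambda_{l-1}$. In cases (E) and (T), write $v_l-v=c+2\pi\mathrm i\,\nu\cdot\varphi$. Lemma 5(a) shows that $t_j$ does not occur in the second summand. By induction, $\partial_j$ kills $c$, and hence kills $y'=\exp(v_l-v)$. In case (L), put $y'=v_l-\operatorname{Re}v$. Induction applied to $\exp y'$ again gives $\partial_jy'=0$.

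In both cases, $K_l$ is algebraic over $K_{l-1}(y')$, and $y'$ is transcendental over $K_{l-1}$. The residues of $f$ and $y'$ lie in $\mathcal C_J$. By linear disjointness and induction, $f$ is algebraic over $(K_{l-1}\cap\ker\partial_j)(y')$. Thus $\partial_jf=0$. ∎

### 6.3. Absence of cancellation

A *presentation* consists of a chart, a reduced residual tower with $K=\Bbbk[\mathrm i]$, and monomials as in Lemma 4. Let $\mathcal A_l$ be the field obtained using only the first $l$ monomials, and put $\mathcal A=\mathcal A_g$. We require
$$\theta_j\in\mathcal A,\qquad\log\mathfrak m_l\in\mathcal A_{l-1},\qquad(\log\mathfrak m_l)^\downarrow=0.$$

Let $\tau=c_{\mathfrak n}\mathfrak n$ be a term of an element of $\mathcal A_l$. Append the step $\log|c_{\mathfrak n}|$ if it is essential. By Lemma 6(a), we then have
$$\log|\tau|=a+c+G,\qquad a\in A,\quad c\in\Bbbk,\quad G=G^\uparrow\in\mathcal A_{l-1},\tag{3}$$
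with $G=0$ when $l=0$. The inductions on $l$ below range over all presentations, so this enlargement is harmless.

**Lemma 7.** *Each $\mathcal A_l$ is closed under the $\partial_j$. For $H\in\mathcal A$:*

(a) *if $\partial_jH\preceq1$, then $\partial_jH^\uparrow=0$;*

(b) *if all $\partial_jH$ vanish, then $H\in A$.*

*Proof.* Closure follows from the chain rule. The Hahn field has finitely many termwise derivations: one for each element of a transcendence basis of $\Bbbk$ over $\Bbbk_A$, and $\mathfrak m_l\,\partial/\partial\mathfrak m_l$ for each $l$. Comparing values on generators shows that $\partial_j$ is an $\mathcal A$-linear combination of them. It therefore commutes with infinite sums.

(a) Induct on $l$, with $H\in\mathcal A_l$. Suppose that a term $\tau$ satisfies $\partial_j\tau/\tau\prec1$. In (3), $\partial_jG$ is then moderate, hence zero by induction. So $\partial_jc$ is negligible, hence zero by Lemma 6(b). Thus $\partial_j\tau=0$.

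Now let $\tau$ be the first term of $H$ not killed by $\partial_j$, if there is one. For some negligible $\epsilon$,
$$\partial_jH=\partial_j(\tau(1+\epsilon))=\tau\big((1+\epsilon)\partial_j\tau/\tau+\partial_j\epsilon\big)\succeq\tau.$$
Hence $\tau$ is moderate, and every huge term is killed.

(b) The element $H$ arises from $A(x)$ by finitely many algebraic extensions and steps (E), (T), (L). By Lemma 6(a), discarding the inessential steps leaves a reduced exact tower containing $H$. Its constants are $A[\mathrm i]$. ∎

**Lemma 8.** *Let $J\ne\{0\}$ be a level, let $s$ be one of its speeds, and put $D=\sum_{s_i\preceq s}(s_i/s)\partial_i$. If $H\in\mathcal A$ and $DH\preceq1$, then $\partial_jH\preceq1$ for all $j\in J$.*

*Proof.* The derivation $D$ preserves moderate and negligible elements. Its coefficients depend only on lower levels, so it commutes with $\partial_j$ for $j\in J$. By (2), its residue satisfies the hypotheses of Lemma 5(b).

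Induct on $l$, with $H\in\mathcal A_l$. Suppose that $\partial_jH$ is huge, with leading term $\tau$. Since $D\partial_jH=\partial_jDH$ is moderate, $D\log|\tau|$ is negligible.

In (3), $DG$ is therefore moderate. Induction and Lemma 7(a) show that all derivations of level $J$ kill $G$, and hence kill $DG$. The residue of $Dc$ equals that of $-DG$, so it lies in $\mathcal C_J$. Lemmas 5(b) and 6(b) give $\partial_jc=0$. Thus $\partial_j\tau=0$.

It follows that $\partial_j(H/\tau)-1$ is negligible. By Lemma 7(a), the element $f=(H/\tau)^0\in\Bbbk$ satisfies $\partial_jf-1\prec1$. The residue of $f-t_j$ then lies in $\mathcal C_{\{j\}}$, contradicting Lemma 5(a). ∎

### 6.4. Constructing a chart

Fix an architecture and $w\in A^W$. Write the arguments of its trigonometric instructions as $2\pi H_1,\dots,2\pi H_T$.

**Proposition 1.** *Suppose that the architecture is elementary and $x$ is typical. There are* offsets *$a_1,\dots,a_T\in A$ and a chart at $x$ such that:*

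1. *$H_l\in Z^r\cdot\theta+a_l+O$ for every $l$;*
2. *the phases and all instruction values are given by tame functions of $t$, using as parameters only $w$, the offsets, their fractional parts, and elements of $Z$.*

*Proof.* Start with $t=(x)$, the empty tower and no monomials. Process the inner and trigonometric instructions in order. We maintain a presentation whose field $\mathcal A$ contains their values.

Truncation can introduce unwanted parameters. We therefore maintain a second chart $\hat t$, with the same levels, that satisfies assertion 2. Each $\hat\theta_j-\theta_j$ will be moderate and depend only on lower levels. The speeds then differ by $\prec s_j$, so (2) carries over, and both charts give the same $\mathcal K$. The chart in the statement is $\hat t$.

Arithmetic instructions, signs and square roots stay in $\mathcal A$. Logarithms are handled by (3) and the series for $\log(1+\epsilon)$.

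For $\exp H$, we may assume $H^\downarrow=0$. If $\exp H$ has a new order of magnitude, make it a new monomial. Otherwise $\exp H\asymp\mathfrak n$ for some $\mathfrak n\in\mathfrak G$, and it suffices to obtain $\exp((H-\log\mathfrak n)^0)$. This is an (E) step. We append it if essential and use Lemma 6(a) otherwise.

Consider a trigonometric argument $2\pi H$. Start with $\nu=0$ and repeat the following procedure. Put $U=(H-\nu\cdot\theta)^\uparrow$. If its gradient vanishes, then $U\in A$. Take it as the offset and stop.

Otherwise let $J$ be the highest level on which $U$ depends. By Lemma 7(a), some $\partial_jU$ with $j\in J$ is huge. Hence $\sigma=\xi U$ is $\succ$ the speeds of $J$. This follows from Lemma 8, or directly if $J=\{0\}$. There are two cases.

*No resonance.* Suppose that $U$ can be inserted as a phase of speed $\sigma$, in an existing or a new level, without violating (2). Insert it, take offset zero, and stop.

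For the second chart, $H-\nu\cdot\hat\theta$ uses only permitted parameters and differs from $U$ by at most some $\omega^k$ on a box. Freeze the coordinates of speed $\succeq\sigma$ at a point of that box with coordinates in some $\omega^{-k'}Z$. This gives the new phase of $\hat t$.

*Resonance.* Otherwise some level $J'$ has speeds $\asymp\sigma$, and
$$q\sigma-\nu'\cdot s_{J'}\prec\sigma,\qquad 0<q\in Z,\quad\nu'\in Z^{J'}.$$
These integers can be chosen in $A$. Indeed, the ratios $s_j/\sigma$ have residues in $\Bbbk$, and residues of moderate integers are constants. Linear disjointness makes the displayed estimate equivalent to $\Psi(q,\nu')\prec1$, for a matrix $\Psi$ over $\Bbbk_A$. By elementarity, $A$ contains a minimizer of $|\Psi(q,\nu')|$ among nonzero integer vectors of size at most $\omega^k$. For large $k$ it satisfies the estimate, and $q\ne0$ by (2).

Divide the phases of $J'$ by $q$ in both charts. Each old coordinate is $q$ times the new one, minus an element of $Z$. The corresponding derivation is multiplied by $q$, and the other speeds are unchanged. Thus we still have a presentation, after changing the tower logarithms by multiples of $2\pi\mathrm i$.

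Express $\nu$ in the new phases and add $\nu'$ to it. The element $U-\nu'\cdot\theta_{J'}$ depends only on levels below $J'$ and has $\xi$-derivative $\prec\sigma$. By Lemmas 1 and 7(a), the same holds for its huge part. Any further resonance therefore occurs at a lower level, and the procedure terminates.

We now have $H=\nu\cdot\theta+a+b$, with $b\in\mathcal A\cap O$. The (T) step $2\pi\mathrm i(\nu\cdot\varphi+b^0)$, appended if essential, puts $\sin2\pi H$ and $\cos2\pi H$ in $\mathcal A$.

In the second chart, $\hat b=H-\nu\cdot\hat\theta-a$ is moderate, and
$$H\equiv\nu\cdot\hat\varphi+\{a\}+\hat b\pmod1.\tag{4}$$
Subtracting an element of $Z$ brings the right side into $[0,1]$. This proves assertion 2 for the instruction. All instructions left unprocessed apply tame operators. ∎

In the rational case, we can also count the offsets and bound the phases.

**Proposition 2.** *For a rational architecture, the offset vector can be taken from a list of $2^S$ vectors independent of the typical point $x$. Moreover, the chart can be chosen so that each speed is $\asymp$ to an element of $A$ and*
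$$\theta_j\preceq s_j,\qquad s_i\partial_i\theta_j\preceq s_j.\tag{5}$$

*Proof.* Fix the outcomes of the inner signs and treat them as constants. It suffices to find one offset vector for the resulting program.

No monomials are created, so every nonzero element of $\mathcal A$ is $\asymp$ to an element of $A$. Put $\nabla H=\max_j|\partial_jH|$. Rescaling by elements of $A$ in Lemmas 1, 7 and 8 gives, for $H\in\mathcal A$,
$$\nabla H\preceq H,\qquad H-c\preceq\nabla H\ \text{ for some }c\in A,\qquad s_j\partial_jH\preceq\xi H.\tag{6}$$
For the last estimate, apply Lemma 8 to the top level, subtract its contribution from $\xi H$, and continue downwards.

*Orders of magnitude do not depend on $x$.* We claim that every polynomial over $A$ in $x$ and the inner and trigonometric values has the same order of magnitude at all typical points. Induct on the instructions. Arithmetic steps are immediate.

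At trigonometric step $l$, the rational relations among $H_1,\dots,H_l$, modulo $A$ and negligible elements, are the same at all typical points. Choosing a basis greedily, write
$$H_j=\sum_kb_{jk}G_k+c_j+\epsilon_j\qquad(j\le l).$$
Here $b_{jk}\in\mathbb Z$, $c_j\in A$, and the $G_k$ are rational multiples of the basis elements. Each $\epsilon_j$ is an affine combination of $H_1,\dots,H_j$ that is negligible at all typical points.

At any typical point, the (T) steps of the basis elements are essential, since otherwise Lemma 6(a) would give another relation. Hence $x$ and the $\zeta_k=e^{2\pi\mathrm iG_k}$ have algebraically independent residues over $\Bbbk_A$.

Apply Lemma 4 to the real closure of $\Bbbk_A(x,\operatorname{Re}\zeta)$. The series of every value so far is computed formally, using field operations and
$$e^{2\pi\mathrm iH_j}=e^{2\pi\mathrm ic_j}\exp(2\pi\mathrm i\epsilon_j)\prod_k\zeta_k^{b_{jk}}.$$
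It is the same series, with coefficients rational in $x$ and $\zeta$, at every typical point. This proves the claim.

*Choice of offsets.* Let $Q_A$ be the fraction field of $Z_A$. Its nonzero elements are $\asymp1$. At one typical point, the order of magnitude of $\nabla(\nu\cdot H)$ therefore defines a finite flag of subspaces of $Q_A^T$.

Choose a basis adapted to this flag. For each basis vector choose a constant as in (6), and extend linearly. This gives $a\in A^T$ such that
$$\nu\cdot(H-a)\preceq\nu\cdot H-c\qquad(\nu\in Q_A^T,\ c\in A).$$
By the claim, these comparisons hold at every typical point. By (6), every $Q_A$-combination $\psi$ of the $H_l-a_l$ satisfies $\psi\preceq\nabla\psi$ there.

Now run the procedure of Proposition 1 on $H_l-a_l$. Inductively, each $U$ differs from such a $\psi$ by a moderate element. If $\nabla U=0$, then $\psi$ is moderate and $U=0$, so no further offset arises. Otherwise $\nabla U$ is huge, and (6) gives $U\preceq\nabla U\preceq\xi U$. This proves (5) for the first chart.

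Passing to $\hat t$ adds moderate functions of lower levels to the phases. It adds to each $\partial_i$ moderate multiples of derivations of higher levels. Both changes preserve (5). ∎

## 7. Rademacher Bounds for Programs with Trigonometric Instructions

### 7.1. Partitions of the parameter space

Fix $d$. Enumerate the total parameter-free tame functions $G_i(\tau,\mathbf n,N,p)$, where $p\in\mathbb R^d$ and the tuples $\tau,\mathbf n$ have any finite lengths. For integers $\omega,N\ge2$ and $e\ge1$, put
$$\delta_e=(N\omega^e)^{-1},\qquad\ell_e=\lceil2\log(N\omega^e)\rceil+1.$$

Write $p\approx_ep'$ if the two parameters give the same results in the following tests. Compare $\operatorname{arsinh}G_i$ with every multiple of $\delta_e$ in $[-\ell_e,\ell_e]$. Do this for all $i\le e$, all integer tuples $|\mathbf n|\le\omega^e$, and all points $\tau$ of the grid of mesh $\omega^{-e}$ in the unit cube.

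These relations become finer as $e$ grows. There are at most $\omega^CN\log N$ tests, so (O3) gives at most $N^{d+1}\omega^{C'}$ classes. The constants depend only on $d$ and $e$.

Choose a representative of every class. Call a grid cell *bad* for $(e,i,\mathbf n,p)$ if, somewhere on it, the values of $\operatorname{arsinh}G_i$ for $p$ and its representative differ by more than $\delta_e$ after clipping to $[-\ell_e,\ell_e]$. This never happens at a grid point. Every bad cell therefore meets the boundary of a tame set, and by (O2) the bad cells have total volume $O(\omega^{-e})$.

Write $p\sim_ep'$ if $p\approx_ep'$ and they have the same bad cells at all stages $e'\le e$. Within one $\approx_e$-class, the representatives are fixed and this adds only $\omega^{O(1)}$ tame tests. Thus $\sim_e$ also has at most $N^{d+1}\omega^{O(1)}$ classes.

**Proposition 3.** *Fix an architecture with one input and integers $\omega,N\ge2$. In each of the following cases, its parameter vectors can be divided into the stated number of classes, with $C$ depending only on the architecture:*

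(a) *at most $N^{W+2^{S+1}T+1}\omega^C$, if it is rational;*

(b) *at most $\omega^C$, if it is elementary and $N=\omega$.*

*Each class has a member $w$ and an exceptional set of measure at most $1/\omega$ with the following property. For every $x$ outside that set and every $w'$ in the class, there is $x'\in[0,1]$ with*
$$|x'-x|\le1/N,\qquad|f_{w'}(x')-f_w(x)|\le1/\omega.\tag{7}$$

*Proof.* An *extension* of $w$ is a tuple $p$ consisting of $w$, finitely many numbers, and their fractional parts. In case (a), we use exactly $2^ST$ numbers and the relations $\sim_e$. In case (b), we use any number and the relations $\approx_e$.

Call $x$ *good for $(p,e)$* if (7) has a solution whenever an extension $p'$ of $w'$ is related to $p$ at stage $e$.

First work in the setting of Section 5, with $w,N$ in $A$. Let $x$ be typical. Take the chart and an extension $p$ from Proposition 2 or Proposition 1, respectively. In case (a), include the whole list of offsets. Let $p'$ in $M$ be an extension of $w'$ related to $p$ at every ordinary stage.

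Characteristic functions occur among the $G_i$. Hence $p$ and $p'$ satisfy the same tame statements with parameters in $Z\cup\{N\}$. Let $t'(\cdot)$ be the curve obtained by replacing $p$ with $p'$ in the chart. Call a level *visible* if its speeds are $\preceq N$.

*Visible levels.* We claim that $t'_j(x)-t_j\prec s_j/N$ for every visible coordinate. This is trivial for $t_0$, which is the only one in case (b).

In case (a), suppose it holds below the level $J$ of $j$. The function $U_j$ is some $G_i$. By Lemma 3, $t_{<J}$ avoids its bad cells for all large $e$. By genericity, the negligibly close point $t'_{<J}(x)$ lies in the same cell. Since $U_j\preceq s_j\preceq N$ there, the definition of $\sim_e$ gives
$$U_j(t'_{<J};p')-U_j(t'_{<J};p)\prec s_j/N.$$
The estimates (5) hold on a box, with the speeds replaced by comparable elements of $A$. Hence
$$U_j(t'_{<J};p)-U_j(t_{<J};p)\preceq\sum_{i\text{ below }J}|s_j/s_i|\,|t_i'-t_i|\prec s_j/N.$$
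The total difference is negligible, so taking fractional parts does not change it. This proves the claim.

*The remaining levels.* Choose a box $Q\ni t$ on which all the tame instruction identities hold, with trigonometric instructions written using (4). Also require the output on $Q$ to lie in a fixed interval of length $1/\omega$, with endpoints in $\omega^{-2}Z$, that contains $f_w(x)$.

These statements pass to $p'$. The congruence (4) holds along its curve because $p'$ is an extension. Thus $t'(x')\in Q$ implies the second inequality of (7).

Descend through the invisible levels. At each one, Lemma 2 supplies a box in the lower coordinates from which the curve reaches the box already chosen. Since the speed is $\succ N$, we can shrink the new box so that the required displacement is at most $1/(N\omega)$. All the hypotheses are tame statements of the kind shared by $p$ and $p'$.

The last box contains the visible coordinates of $t$, and hence those of $t'(x)$. Ascending through the levels, we reach $Q$ within distance $r/(N\omega)\le1/N$. This proves (7).

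*Uniformity.* By saturation in $p'$, every typical $x$ is good for some $(p,e)$ with $p$ in $A$. By saturation in $x$, finitely many such pairs cover $[0,1]$, apart from finitely many sets of outer measure at most $\omega^{-2}$.

One pair suffices. In case (a), $p$ is independent of $x$, and we take the largest $e$. In case (b), we concatenate the offsets and take $e$ large enough to include all the earlier tests. The points that are not good then have outer measure less than $1/\omega$.

It follows that there is an ordinary bound $b$ with this property: for all real $w$, all $\omega\ge b$ and all permitted $N$, such a pair exists with $e$ and the length of $p$ at most $b$. Otherwise an ultraproduct of counterexamples would give a field $A$ contradicting what we have just proved.

Choose one pair for each $w$. Classify $w$ by $e$, the length of $p$, and the class of $p$. The counts established above give (a) and (b). For $\omega<b$, use the partition for $b$ and enlarge $C$. ∎

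### 7.2. The main bound

**Theorem 1.** *Fix an architecture with $n$ inputs and let $V\ge2$. Let $\mathcal H_V$ consist of the functions $f_w$, $w\in\mathbb R^W$, that are $V$-Lipschitz on $[0,1]^n$ for the maximum norm.*

(a) *Suppose that the architecture is rational and $\mu$ has bounded density. Put $d=W+2^{S+2}(T+n)$. Then, for $0<\epsilon\le1$,*
$$\log N_{[\,]}(\epsilon)\le nd\log V+C\log(2/\epsilon),\qquad R_m(\mathcal H_V)\le c\sqrt{\frac{nd\log V+C}{m}}.$$

(b) *Suppose that the architecture is elementary. Then $\mathcal H_V$ has a uniform $\epsilon$-cover of size $(V/\epsilon)^C$, and for every $\mu$,*
$$R_m(\mathcal H_V)\le\sqrt{\frac{C\log V}{m}}.$$

*Here $c$ is absolute. The constant $C$ depends only on the architecture and, in (a), the density bound.*

*Proof.* Divide $[0,1]^n$ into cubes of side $1/K$. Put $\beta_i=(50K)^{i-1}$ and
$$\gamma(x)=\Big(x,\frac{1+\sin\beta_2x}{2},\dots,\frac{1+\sin\beta_nx}{2}\Big).$$
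Match the coordinates of a cube centre successively, moving $x$ by at most $\pi/\beta_i$ at step $i$. The final error is at most $\pi/(50K-1)<1/(4K)$.

Put $N=8K\beta_n$. Since $\gamma$ is $\beta_n$-Lipschitz, each open cube contains the image of an interval of radius $2/N$. These intervals are disjoint.

The functions $f_w\circ\gamma$ have a univariate architecture of the same kind, with $W+2(n-1)$ parameters and $T+n-1$ trigonometric instructions. Apply Proposition 3 to it, and fix a class.

If the middle half of a cube's interval contains a non-exceptional point, (7) places every $V$-Lipschitz member of the class within $1/\omega+V/K$ of one constant on that cube. At most $N/(2\omega)$ cubes fail this condition. Their total volume is $O_n(1/\omega)$.

For (a), take $K=\lceil V\omega\rceil$ and use the bounds $\pm1$ on the failing cubes. Each class lies in a bracket of width $O(\omega^{-1/2})$. There are at most $N^d\omega^C$ classes, and $N=O_n((V\omega)^n)$. Take $\omega$ of order $\epsilon^{-2}$.

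For (b), take $K=\lceil2V/\epsilon\rceil$ and $\omega=N$. Then no cube fails. In both cases, (R1) completes the proof. ∎

**Remark 1.** A sine network of any depth has $S=0$ and $T\le W$. For fixed $n$, Theorem 1(a) therefore gives $O(\sqrt{(W\log V+C)/m})$. The bound uses the Lipschitz constant of the computed function and no norm of the weights.

## 8. Matching Lower Bounds

**Theorem 2.** *Let $n=1$, let $\mu$ be uniform, and let $L\ge7$. Let $\mathcal H_i$ consist of the $V$-Lipschitz members of $SLP_L(F_i)$. For $V\ge V_0(L)$ and every $m$, the quantity $R_m(\mathcal H_i)$ lies within absolute constant factors of $\min\{1,\sqrt{h_i/m}\}$, where*
$$h_1=L^2\log V,\qquad h_2=2^L\log V,\qquad h_4=V.$$
*For $\mathcal H_3$, the lower bound holds with $2^L\log V$ and the upper bound with $C(L)\log V$.*

*Proof.* There are finitely many architectures of length $L$, so the covering bounds of Theorem 1 apply to their union. We have $W=O(L^2)$. For $F_1$ we have $S=0$, and for $F_2$ we have $2^S(T+1)\le2^L$. This gives the first three upper bounds. The fourth follows from (R1), because all $V$-Lipschitz functions with values in $[-1,1]$ have bracketing entropy $O(V/\epsilon)$.

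For the lower bounds we construct separated families and apply (R2). Below, $R$ is sufficiently large in terms of $L$.

*The set $F_1$.* Put $k=\lfloor(L+1)/2\rfloor$ and $D=k^2-1$. Every polynomial of degree at most $D$ can be computed with $2k-2$ non-scalar multiplications: form $x^2,\dots,x^k$ and apply Horner's rule in $x^k$ (Paterson and Stockmeyer (1973)).

Consider $\sin G$, where $G=\sum_{j=1}^Dc_jx^j$ and the $c_j$ are multiples of $R$ in $[R,V/D^2]$. These functions belong to $\mathcal H_1$. For $G\ne G'$, each of $2G$, $2G'$ and $G\pm G'$ has a nonconstant coefficient of modulus at least $R$. By van der Corput's lemma, their cosines have integrals of modulus at most $1/10$. Thus
$$\int_0^1(\sin G-\sin G')^2\,dx\ge7/10.$$
For large $V$, there are at least $V^{D/2}$ such functions.

*The sets $F_2$ and $F_3$.* Put $K=2^{L-6}$. By binary search, $L-6$ sign instructions compute $j(x)=\lfloor Kx\rfloor$ away from the grid points. Six more instructions compute
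$$f_a(x)=\sin(\pi Kx)\,\sin\!\Big(\frac V2\,x\,\sin\frac a{j(x)+\pi}\Big).$$
This function vanishes at the grid points and is $V$-Lipschitz when $V\ge2\pi K$.

The numbers $1/(j+\pi)$ are rationally independent because $\pi$ is transcendental. By Kronecker's theorem, the frequencies on the $K$ intervals can approximate any vector in $[0,V/2]^K$.

Use the $q=\lfloor V/(2R)\rfloor$ positive multiples of $R$ as an alphabet. A greedy choice gives $q^{K/2}/2^K$ words at mutual Hamming distance at least $K/2$. Each differing interval contributes at least $1/(3K)$ to the squared distance, since this contribution tends to $1/(2K)$ as $R\to\infty$. For large $V$ we obtain $V^{K/4}$ functions at distance at least $1/3$.

*The set $F_4$.* Put $K=\lfloor V/\pi\rfloor$. Away from the grid points,
$$\lfloor Kx\rfloor=Kx-\tfrac12+\pi^{-1}\arctan(\cot\pi Kx).$$
Seven instructions therefore compute the $V$-Lipschitz function
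$$\sin(\pi Kx)\,\sin\frac a{\lfloor Kx\rfloor+\pi}.$$
By Kronecker's theorem, its $K$ amplitudes approximate any sign vector. There are $e^{K/8}$ sign vectors at mutual Hamming distance at least $K/4$, which gives the required family. ∎

## 9. Conclusions and Future Work

A bound on the derivative of the computed function gives finite capacity to straight line programs with unrestricted sines and constants. For arithmetic and trigonometric instructions, Eq. (1) and Theorem 2 yield a penalty of order $L\sqrt{\log V/m}$ for large $V$. Sign instructions that feed a sine make the capacity exponential in $L$. An arctangent between trigonometric instructions removes the benefit of a length limit.

The constants $C$ and $V_0(L)$ come from compactness, and the proof gives no numerical values for them. Effective estimates would be needed to use the bounds at a given sample size. We also leave open the exact growth in $L$ for $F_3$, and whether the factor $n$ in Theorem 1(a) is necessary.
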